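# Bayes Errors near the Singularities of a Learning Machine: A Proof by One Exact Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe and Amari determined the Bayes generalization and training errors of a layered learning machine whose true parameter is at distance of order $1/\sqrt n$ from the singularities. Their derivation expands both errors to second order and applies the central limit theorem. In this paper, we replace these steps by one exact formula which covers both errors, and we show two results. (1) Their theorem follows from this formula and the law of large numbers, with only second moments of the features. (2) In their product model, the generalization error is smaller than that of the regular model for every true parameter if and only if the dimension is at least four. They had obtained this threshold by numerical calculation and an expansion at infinity.

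## 1 Introduction

In a learning machine with hidden units, different parameters can define the same distribution, and the Fisher information matrix can be degenerate. When the true parameter is such a singularity, the Bayes generalization error is determined by a pole of a zeta function [10].

Watanabe and Amari [12][13] studied a true distribution whose Kullback distance from the singularities is of order $1/n$, where $n$ is the sample size. Their main theorem gives the coefficients of $1/n$ in the generalization and training errors. The proof in [12] expands the logarithm of the predictive density at a test sample and at each training sample, and then takes a limit in law. It does not estimate the remainders or justify the convergence of the expectations.

In this paper, we use the fact that the sufficient statistic is exactly Gaussian once the inputs are fixed. Predicting a new sample adds a rank-one matrix to its covariance. Predicting a training sample adds three times such a matrix. One differentiation therefore gives both errors, without a Taylor remainder or a central limit theorem.

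For the generalization error, the resulting formula is a version of the known relation between Kullback risk and quadratic risk [1][2][9]. Varying the likelihood weight of one sample is also a known method in singular learning theory [11][4]. We vary the covariance of the statistic together with that weight, and apply the same path to the training error. The rescaling of the parameter and the use of Stein's identity [8] are as in [12].

Section 2 proves the main theorem. Section 3 derives the other two theorems of [12] and then proves the threshold in the dimension.

## 2 The Singular Model

Let $e(\mathbf x)\in R^J$ be a feature vector with $E_{\mathbf x}[e(\mathbf x)e(\mathbf x)^T]=I$, and let $f:R^N\to R^J$. The learning problem is

$$\text{Learner}:\quad y=a\,f(\mathbf b)\cdot e(\mathbf x)+\epsilon,$$

$$\text{True}:\quad y=\frac{1}{\sqrt n}\,\theta\cdot e(\mathbf x)+\epsilon,\qquad \theta=a_0f(\mathbf b_0),$$

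where $\epsilon$ is standard normal and independent of $\mathbf x$. The two conditional densities are denoted by $p(y|\mathbf x,a,\mathbf b)$ and $q(y|\mathbf x)$.

Let $D_n$ consist of independent training samples numbered $1,\dots,n$, and give an independent test sample the number $0$. Let $p(y|\mathbf x,D_n)$ be the Bayes predictive density for a continuous prior density $\varphi(a,\mathbf b)$. Since the training samples are exchangeable, the generalization and training errors are

$$G(n)=E[\ell_0],\qquad T(n)=E[\ell_1],\qquad \ell_k=\log\frac{q(y_k|\mathbf x_k)}{p(y_k|\mathbf x_k,D_n)}.$$

Put $\psi(\mathbf b)=\varphi(0,\mathbf b)$. We assume that $\varphi$ may be replaced by $\psi$ in one Gaussian integral:

$$\lim_{r\downarrow0}\int e^{-\alpha^2\|f(\mathbf b)\|^2}\varphi(r\alpha,\mathbf b)\,d\alpha\,d\mathbf b=\int e^{-\alpha^2\|f(\mathbf b)\|^2}\psi(\mathbf b)\,d\alpha\,d\mathbf b\ \in(0,\infty).\tag{1}$$

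By dominated convergence, this holds if $\psi\not\equiv0$ and $\sup_a\varphi(a,\mathbf b)/\|f(\mathbf b)\|$ is integrable. The proof in [12] makes this replacement tacitly, and Section 4 shows that the theorem can fail without it. We do not need the differentiability or the compact support assumed there.

**Theorem 1** (Watanabe and Amari) *Let $g$ be a standard normal vector in $R^J$, and define*

$$Z(g)=\int\exp\Big[\frac{\{(\theta+g)\cdot f(\mathbf b)\}^2}{2\|f(\mathbf b)\|^2}\Big]\frac{\psi(\mathbf b)}{\|f(\mathbf b)\|}\,d\mathbf b,\qquad \delta=\nabla\log Z(g).$$

*Then $G(n)=\lambda/(2n)+o(1/n)$ and $T(n)=\mu/(2n)+o(1/n)$, where*

$$\lambda=1+\|\theta\|^2-E_g[\theta\cdot\delta],\qquad \mu=\lambda-2E_g[g\cdot\delta].$$

**Proof of Theorem 1.** Put $\alpha=\sqrt n\,a$, $u=\alpha f(\mathbf b)$ and $v=u-\theta$. Write $\varphi_n=\varphi(\alpha/\sqrt n,\mathbf b)$ and $\varphi_\infty=\psi$. For a positive semidefinite matrix $A$ and a vector $h$, define

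$$F_n(A,h)=\log\int\exp\big(h\cdot v-\tfrac12v^TAv\big)\,\varphi_n\,d\alpha\,d\mathbf b .$$

The mean and variance under the normalized integrand are denoted by $\langle\cdot\rangle$ and $\mathrm{Var}$. Below, $n$ is large, and $C$ denotes constants independent of $n$.

By rescaling $\alpha$, eq.(1) holds with any positive constant in the exponent. Scheffé's lemma and $\|v\|^2\ge\|u\|^2/2-\|\theta\|^2$ then give

$$e^{-c\|v\|^2}\varphi_n\to e^{-c\|v\|^2}\psi\quad\text{in }L^1\text{ for every }c>0.\tag{2}$$

Restricting the integral to $\|u\|\le1$ shows that $F_n\ge-C(1+\mathrm{tr}A+\|h\|^2)$. If $A\ge I/2$, Jensen's inequality and $h\cdot v\le4\|h\|^2+\|v\|^2/16$ show that

$$F_n+\tfrac18\langle\|v\|^2\rangle\le\log\int e^{h\cdot v-\|v\|^2/8}\varphi_n\,d\alpha\,d\mathbf b\le4\|h\|^2+C.$$

Hence, for $n=\infty$ as well,

$$|F_n(A,h)|+\langle\|v\|^2\rangle\le C(1+\mathrm{tr}A+\|h\|^2)\qquad(A\ge I/2).\tag{3}$$

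This bound justifies the differentiations below and the uses of Stein's identity $E[\eta H(\eta)]=E[H'(\eta)]$ for a standard normal $\eta$.

*Step 1: the exact formula.* Let $\xi_i=e(\mathbf x_i)$, and let $\epsilon_i$ be the noise of sample $i$. We use the same inputs and noises for all $n$. Sample $i$ has the log likelihood ratio $\epsilon_i\,\xi_i\cdot v/\sqrt n-(\xi_i\cdot v)^2/(2n)$. Thus, for $k=0,1$,

$$\ell_k=F_n(S,h)-F_n\big(S+P,\ h+\epsilon_k\xi_k/\sqrt n\big),\tag{4}$$

where

$$S=\frac1n\sum_{i=1}^n\xi_i\xi_i^T,\qquad h=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\xi_i,\qquad P=\frac1n\xi_k\xi_k^T.$$

Let $E'$ denote expectation given the inputs. Under $E'$, the vector $h$ is centered Gaussian with covariance $S$. The vector $h+\epsilon_k\xi_k/\sqrt n$ is centered Gaussian with covariance $S+(1+2k)P$, because an independent term is added if $k=0$ and an existing term is doubled if $k=1$.

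With a new standard normal $\eta$, the path

$$A_s=S+sP,\qquad h_s=h+\sqrt{(1+2k)s/n}\ \eta\,\xi_k\qquad(0\le s\le1)$$

therefore joins the two terms of eq.(4) in law. Put $d=\xi_k\cdot v$. If $S\ge I/2$, Stein's identity in $\eta$ gives

$$2n\,\frac{\partial}{\partial s}E'F_n(A_s,h_s)=E'\big[(1+2k)\mathrm{Var}_s(d)-\langle d^2\rangle_s\big],$$

where the subscript refers to $(A_s,h_s)$. Integrating, we obtain

$$\Delta_n:=2nE'[\ell_k]=\int_0^1E'\big[\langle d\rangle_s^2-2k\,\mathrm{Var}_s(d)\big]\,ds.\tag{5}$$

*Step 2: the limit.* Almost surely, $S\to I$ and $P\to0$. Represent $h_s$ in law as $\{S+(1+2k)sP\}^{1/2}g$. By eqs.(2), (3) and dominated convergence,

$$\Delta_n\to E_g\big[\langle d\rangle^2-2k\,\mathrm{Var}(d)\big]\quad\text{almost surely},\tag{6}$$

where the mean and variance now belong to $F_\infty(I,g)$. We check that eq.(6) may be averaged over the inputs.

Let $M_n=1+n^{-1}\sum_{1\le i\le n,\,i\ne k}\|\xi_i\|^2$. On the event $S\ge I/2$, applying eq.(3) to eq.(5) and to eq.(4) gives

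$$|\Delta_n|\le C\min(\|\xi_k\|^2,n)\big(M_n+\|\xi_k\|^2/n\big)\le2C\|\xi_k\|^2M_n.$$

The right side is uniformly integrable, since $M_n$ converges in $L^1$ and is independent of $\xi_k$.

The complementary event $B$ satisfies $\Pr(B|\xi_i)\le Ce^{-cn}$ for every $i$, with some $c>0$. To see this, choose $L$ with $E[\xi\xi^T;\|\xi\|\le L]\ge3I/4$. Delete from $S$ the term $i$ and all terms with $\|\xi\|>L$, which only decreases $S$, and apply Hoeffding's inequality to each entry.

Both values of $F_n$ in eq.(4) are at most $\log\sqrt n+\sum_{i=0}^n\epsilon_i^2$, because $\epsilon z-z^2/2\le\epsilon^2/2$ and $\varphi_n$ has mass $\sqrt n$. Together with the lower bound for $F_n$, this gives $|\Delta_n|\le Cn\sum_{i=0}^n(1+\|\xi_i\|^2)$. Thus $B$ contributes only $O(n^2e^{-cn})$.

*Step 3: the coefficients.* Put $X=\theta+g$. The limiting weight is proportional to $W=\exp(X\cdot u-\|u\|^2/2)\psi(\mathbf b)$. Integration over $\alpha$ shows that $\int W\,d\alpha\,d\mathbf b=\sqrt{2\pi}\,Z(g)$. Hence $\delta=\langle u\rangle$ and $\mathrm{div}\,\delta=\langle\|u\|^2\rangle-\|\delta\|^2$. Averaging eq.(6) with $E[\xi_k\xi_k^T]=I$, we find that $2nG(n)$ and $2nT(n)$ converge to

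$$\lambda=E_g\|\delta-\theta\|^2,\qquad \mu=\lambda-2E_g[\mathrm{div}\,\delta].\tag{7}$$

Stein's identity $E_g[\mathrm{div}\,\delta]=E_g[g\cdot\delta]$ gives the formula for $\mu$. Finally, $\int\partial_\alpha(\alpha W)\,d\alpha=0$ gives $\langle\|u\|^2\rangle=1+X\cdot\delta$, that is,

$$\mathrm{div}\,\delta=1+X\cdot\delta-\|\delta\|^2.\tag{8}$$

Taking expectations yields $E_g\|\delta\|^2=1+E_g[\theta\cdot\delta]$, which gives the formula for $\lambda$. (**End of Proof**: Theorem 1).

## 3 The Effect of Singularities in the Product Model

Now let $J=N\ge2$ and $f(\mathbf b)=\mathbf b$, so that $\theta=a_0\mathbf b_0$, and let $\psi$ be a function of $\|\mathbf b\|$. Since $1/\|\mathbf b\|$ is locally integrable, eq.(1) holds, for example, for every compactly supported continuous prior with $\psi\not\equiv0$. The regular model with parameter $\mathbf w=a\mathbf b$ has the coefficients $N$ and $-N$. We write

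$$t=\|\theta+g\|^2,\qquad Y_N(t)=\int_0^{\pi/2}\sin^N\!\gamma\ e^{-(t/2)\sin^2\gamma}\,d\gamma,\qquad R=R_N(t)=\frac{Y_N(t)}{Y_{N-2}(t)}.$$

**Theorem 2** (Watanabe and Amari) *In the product model,*

$$\lambda=1+E_g\big[(\|\theta\|^2+\theta\cdot g)R\big],$$

$$\mu=1-2N+E_g\big[(\|\theta\|^2+3\,\theta\cdot g+2\|g\|^2)R\big].$$

**Proof of Theorem 2.** As in [12], polar coordinates show that $Z$ is proportional to the average of $e^{(X\cdot\omega)^2/2}$ over unit vectors $\omega$, and hence to $e^{t/2}Y_{N-2}(t)$. Since $Y_{N-2}'=-Y_N/2$, we have $\delta=(1-R)X$. Substitute this into Theorem 1. (**End of Proof**: Theorem 2).

The first two expansions of the next theorem are from [12]. The third decides the case $N=3$, in which their correction to $\lambda$ vanishes.

**Theorem 3** *As $\|\theta\|\to\infty$,*

$$\lambda=N-\frac{(N-1)(N-3)}{\|\theta\|^2}+o(\|\theta\|^{-2}),\qquad \mu=-N+\frac{(N-1)^2}{\|\theta\|^2}+o(\|\theta\|^{-2}).$$

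*If $N=3$, then $\lambda=3+12\|\theta\|^{-4}+o(\|\theta\|^{-4})$.*

**Proof of Theorem 3.** Eq.(7) and Stein's identity give $\mu=E_g\|\delta-X\|^2-N$. Eq.(8) gives $\mathrm{div}\,\delta=1+tR(1-R)$. Therefore

$$\mu+N=E_g[tR^2],\qquad \lambda-N=E_g\big[2tR-tR^2-2(N-1)\big].\tag{9}$$

Integrating the derivative of $\sin^{N-1}\!\gamma\,\cos\gamma\ e^{-(t/2)\sin^2\gamma}$ gives $(N-1)Y_{N-2}=(N+t)Y_N-tY_{N+2}$, or

$$tR_N=\frac{N-1}{1-(tR_{N+2}-N)/t}.$$

Every $R_N$ tends to zero as $t\to\infty$, because the integrand of $Y_{N-2}$ concentrates at $\gamma=0$. Each use of the recurrence then yields one more term, and three uses give

$$tR_N=(N-1)\Big(1+\frac1t+\frac{N+2}{t^2}\Big)+o(t^{-2}).$$

The two integrands in eq.(9) are thus

$$\frac{(N-1)^2}{t}+o(t^{-1}),\qquad -\frac{(N-1)(N-3)}{t}+\frac{6(N-1)}{t^2}+o(t^{-2}).$$

If $H$ is continuous on $[0,\infty)$ and $t^pH(t)\to c$ with $p>0$, then $\|\theta\|^{2p}E_g[H(t)]\to c$. This follows by dominated convergence, since $\|\theta\|^2/(1+t)\le2(1+\|g\|^2)$. Apply it with $p=1$, and with $p=2$ for $\lambda$ when $N=3$. (**End of Proof**: Theorem 3).

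In particular, $\lambda+\mu\sim2(N-1)/\|\theta\|^2$, so the symmetry $\lambda=-\mu$ of regular models fails. Moreover, if $N=2$ or $N=3$, then $\lambda>N$ for all large $\|\theta\|$.

For $N\ge4$, the inequality $\lambda<N$ at every $\theta$ is supported in [12] by numerical curves for $N=4,5,6$. The following theorem proves it. It is not needed for Theorems 1–3.

**Theorem 4** *If $N\ge4$, then for every $\theta$,*

$$\lambda\le N-(N-1)\,e^{-\|\theta\|^2/2}<N.$$

**Proof of Theorem 4.** We first show that, for $t>0$,

$$R(t)\le(N-1)\Big(\frac1t+\frac{N-2}{t^2}\Big).\tag{10}$$

Normalize $Z$ to be $1$ at $t=0$. The even moments of a coordinate on the unit sphere give

$$Z=\sum_{j\ge0}p_j,\qquad p_0=1,\qquad t\,p_{j-1}=\frac{2j(2j+N-2)}{2j-1}\,p_j.\tag{11}$$

From $(1-R)Z=2\,dZ/dt$ and eq.(11),

$$tRZ=tZ-\sum_j2jp_j=(N-1)\Big(Z+\sum_j\frac{p_j}{2j-1}\Big).$$

Multiplying by $t$ and using eq.(11) again, we get

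$$\Big(t+N-2-\frac{t^2R}{N-1}\Big)Z=\sum_jc_j(N)p_j,\qquad c_j(N)=N-2-\frac{2j(2j+N-2)}{(2j-1)(2j-3)}.$$

For every integer $j\ge0$,

$$10\,c_j(N)-(3N-2)\,c_j(4)=\frac{4(N-4)(j-1)(7j-3)}{(2j-1)(2j-3)}\ge0.$$

So it suffices to prove $\sum_jc_j(4)p_j\ge0$. The coefficient $c_j(4)=(4j^2-20j+6)/\{(2j-1)(2j-3)\}$ is negative only for $j=2,3,4$.

Let $p_j^*$ be the rational number given by eq.(11) at $N=4$, $t=14$. The table shows $c_j(4)p_j^*$ to three decimals (the first three entries are exact), together with exact lower bounds $w_j$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $c_j(4)p_j^*$ | 2 | 17.5 | −18.375 | −5.359 | −1.563 | 0.547 | 1.596 | 1.855 | 1.632 | 1.213 |
| $w_j$ | 2 | 17.5 | −18.4 | −5.4 | −1.6 | 0.5 | 1.5 | 1.8 | 1.1 | 1 |

The bounds are chosen so that $\sum w_j=\sum jw_j=0$.

The positive sequence $\rho_j=p_j/p_j^*$ is convex, because $\rho_{j+1}/\rho_j=(t/14)(2j+4)/(2j+N)$ is nondecreasing in $j$. Let $l_j$ be the affine sequence which agrees with $\rho_j$ at $j=1$ and $j=5$. Then $\rho_j-l_j$ is nonpositive for $j=2,3,4$ and nonnegative otherwise. Hence

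$$\sum_{j\ge0}c_j(4)p_j\ge\sum_{j=0}^9w_j\rho_j=\sum_{j=0}^9w_j(\rho_j-l_j)\ge0,$$

which proves eq.(10).

Now put $\tau=\|\theta\|^2/2$. The Poisson mixture representation of the noncentral chi-square distribution reads

$$E_g\big[e^{\theta\cdot g}R(\|g\|^2)\big]=\sum_{K\ge0}\frac{\tau^K}{K!}\,E[R(\chi^2_{N+2K})].$$

Apply $\theta\cdot\nabla_\theta$ and multiply by $e^{-\tau}$. The left side becomes $E_g[(\theta\cdot X)R(t)]$, so Theorem 2 gives

$$\lambda-1=e^{-\tau}\sum_{K\ge1}\frac{\tau^K}{K!}\,2K\,E[R(\chi^2_{N+2K})].$$

For $m>4$, the first two inverse moments of $\chi^2_m$ are $1/(m-2)$ and $1/\{(m-2)(m-4)\}$. By eq.(10) and $N\ge4$,

$$2K\,E[R(\chi^2_{N+2K})]\le\frac{N-1}{N+2K-2}\Big(2K+(N-2)\frac{2K}{N+2K-4}\Big)\le N-1.$$

Thus $\lambda-1\le(N-1)(1-e^{-\tau})$. (**End of Proof**: Theorem 4).

## 4 Discussion

We comment on three points.

First, the condition on the prior cannot simply be omitted. Suppose that $f$ is bounded away from zero on the support of $\psi$ and vanishes on a ball outside it. A smooth, compactly supported prior can give a mass $\pi_0>0$ to the parameters with $\mathbf b$ in that ball. For $a_0=0$, the marginal likelihood ratio is then at least $\pi_0$, and the chain rule gives $\sum_nG(n)\le-\log\pi_0$. The formula of Theorem 1 would instead give $G(n)\sim1/(2n)$.

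Second, we compare the proofs. Steps 1 and 3 replace the calculation printed in [12], and the remaining estimates supply the convergence argument omitted there. Eq.(5) involves only a posterior mean and variance, so no higher posterior moments and no higher moments of the features have to be controlled. In Theorem 3, one recurrence replaces the asymptotic evaluation of the integrals. It also corrects a numerical observation of [12]: for $N=3$, the set where $\lambda>3$ is unbounded and does not end near $\|\theta\|=6.8$. This comparison is with [12]; of the journal version [13] we have seen only the abstract.

Third, by eq.(7), Theorem 4 states that the generalized Bayes estimator of a normal mean under the prior $\|u\|^{1-N}$ dominates the usual estimator when $N\ge4$. Nakajima and Watanabe [7] related layered models to James–Stein shrinkage through an empirical Bayes method. Maruyama and Matsuda [6] gave a minimaxity criterion for a family which contains this prior. Their criterion applies for large $N$, but its hypotheses exclude $N=4,5$. Bounding a ratio of hypergeometric series through finitely many coefficients is also their method. The convexity step in our proof is the classical sign-change argument [5], and the Poisson mixture is used as in [3].

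## 5 Conclusion

Both Bayes errors near the singularities follow from one exact Gaussian interpolation formula. In the product model with $N\ge2$, the singularities reduce the generalization error for every true parameter exactly when $N\ge4$.

## References

[1] George, E.I., Liang, F., and Xu, X. (2006) Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics*, 34, 78-91.

[2] George, E.I., and Xu, X. (2008) Predictive density estimation for multiple regression. *Econometric Theory*, 24, 528-544.

[3] James, W., and Stein, C. (1961) Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, Vol.1, 361-379.

[4] Kariya, N. (2027) Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.

[5] Karlin, S., and Novikoff, A. (1963) Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1251-1279.

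[6] Maruyama, Y., and Matsuda, T. (2024) Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

[7] Nakajima, S., and Watanabe, S. (2006) Generalization performance of subspace Bayes approach in linear neural networks. *IEICE Transactions on Information and Systems*, E89-D, No.3.

[8] Stein, C. (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135-1151.

[9] Verdú, S. (2010) Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56, 3712-3720.

[10] Watanabe, S. (2001) Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, 13, 899-933.

[11] Watanabe, S. (2010) Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11, 3571-3594.

[12] Watanabe, S., and Amari, S. (2002) The effect of singularities in a learning machine when the true parameters do not lie on such singularities. *Advances in Neural Information Processing Systems*, Vol.15.

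[13] Watanabe, S., and Amari, S. (2003) Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation*, 15, 1013-1033.
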